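\documentclass[10pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D_C}
\newcommand{\cX}{\mathcal X_C}
\newcommand{\cS}{\mathcal S_C}

\begin{document}
\title{Temporal starvation in multi-channel CSMA networks:\\ sharp worst-case timescales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study saturated CSMA networks with $N$ nodes, $C$ channels, exponential timers and a common activation rate $\nu$. Zocca proved that, for a fixed network and $\nu\to\infty$, the mean transition time between dominant states is $\nu^{\Delta-1+o(1)}$, where $\Delta$ is a communication height. We give a version of this result that holds for every $\nu>1$, with an error term of optimal order, and we determine how large the exponent can be. For $C\le N/2$, the largest possible height is within one of $\lfloor N/2\rfloor$. If all channels share one conflict graph and $1\ll C\ll N$, it is $(1/4+o(1))N$. For networks of maximum degree $d\ge3$ we find two exact thresholds. Heights are at most $3$ when $C\ge d$, and can be linear in $N$ when $C<d$ if the conflict graph may depend on the channel. The starvation index is at most $1$ when $C>d/2$, and can be linear in $N$ when $C\le d/2$. Finally, we answer negatively the question of whether the starvation index is non-increasing in $C$: every finite sequence of positive integers is the sequence of starvation indices of a connected network in which no node starves permanently.
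\end{abstract}

\section{Introduction}
Carrier-Sense Multiple-Access (CSMA) lets wireless nodes share a medium without central coordination. High throughput requires short back-off periods, and with short back-off periods a group of active nodes can hold the medium for a very long time. The excluded nodes then suffer \emph{temporal starvation}, even if their long-run throughput is good \cite{KL}. Dividing the spectrum into several channels has been proposed as a remedy \cite{LCCL,LZCC}.

Zocca \cite{Z} measured this effect by the transition times between \emph{dominant states}, the states with the largest number of active nodes. The main theorem of that paper \cite[Theorem 5.1]{Z} states that, for a dominant state $s$ and a set $D$ of other dominant states,
\begin{equation}\label{eq:Z}
\lim_{\nu\to\infty}\log_\nu\E\tau_{s,D}=\Delta(s,D)-1 .
\end{equation}
Here $\nu$ is the activation rate, and the communication height $\Delta(s,D)$ is the loss of active nodes that the best path from $s$ to $D$ must accept. The limit concerns a fixed network, and the exponent is a min-max over an exponentially large state space. Thus \eqref{eq:Z} does not tell us what is gained by adding channels. The \emph{starvation index} derived from it was non-increasing in the number of channels in all examples computed in \cite{Z}, and whether this always holds was left open.

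For a fixed network, the prefactor in \eqref{eq:Z} is covered by the general theory of reversible chains \cite{BL,BH}. The exponent has been computed for single-channel networks on grids \cite{NZB}, triangular lattices \cite{Ztri}, complete partite graphs \cite{ZBL} and various bipartite graphs \cite{HNT}. The closest general results that we know are due to de Berg, Jansen and Mukherjee \cite{BJM}, who bound the single-channel height by the pathwidth and by the feedback vertex number plus one; see \cite{HOST} for the complexity of approximating it. With several channels the problem is related to graph recoloring. Proper colorings of a graph of maximum degree $d$ are connected by single-vertex changes when there are $d+2$ colors \cite{DFFV}, and the case of $d+1$ colors is well understood \cite{CCCHK,FJP}. Those results keep every vertex colored, whereas we must count how many vertices are uncolored at once.

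In this paper we make \eqref{eq:Z} quantitative in the number $N$ of nodes, the number $C$ of channels and the maximum degree $d$. All results concern the saturated model with exponential timers used in \eqref{eq:Z}. Our contributions are the following.
\begin{itemize}
\item For every $\nu>1$ and every target set, \eqref{eq:Z} holds with an error of at most $2N\log_\nu(C+1)$, and this order is optimal for large $N$ (Theorem~\ref{thm:finite}). This step uses the standard electrical argument with explicit constants; the main work lies in the next three items.
\item For $C\le N/2$, the largest height between dominant states is $\lfloor N/2\rfloor$ or $\lfloor N/2\rfloor+1$. With a common conflict graph and $1\ll C\ll N$, both the largest height and the largest starvation index are $(1/4+o(1))N$ (Theorem~\ref{thm:size}).
\item For $d\ge3$, the starvation index is bounded independently of $N$ exactly when $C>d/2$. If conflict graphs may depend on the channel, all heights between dominant states are bounded exactly when $C\ge d$. With a common conflict graph we locate this second threshold only to within $\sqrt d$ channels (Theorem~\ref{thm:degree}).
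\item The starvation index is not monotone in $C$. Its values below the chromatic number can be prescribed arbitrarily (Theorem~\ref{thm:profile}).
\end{itemize}

Section~\ref{sec:model} describes the model, and Section~\ref{sec:finite} treats finite activation rates. Sections~\ref{sec:size} and~\ref{sec:degree} give the worst-case timescales in terms of size and degree. Section~\ref{sec:profile} settles the monotonicity question. Section~\ref{sec:gen} discusses heterogeneous rates, and Section~\ref{sec:concl} concludes.

\section{Model description}\label{sec:model}
We first recall the dynamics and then the indices that govern its timescales, following \cite{Z}.

\subsection{Multi-channel CSMA network}
Let $V$ be a set of $N$ nodes and let $[C]=\{1,\dots,C\}$ be the set of channels. Each channel $c$ has a conflict graph $G_c$ on $V$. If all these graphs coincide, the network has a \emph{common conflict graph}. Two nodes are \emph{neighbors} if they conflict on at least one channel, and the \emph{degree} of a node is its number of neighbors.

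A state is a vector $x\in\{0,1,\dots,C\}^V$ such that $\{i:x_i=c\}$ is independent in $G_c$ for every $c\in[C]$. Node $i$ is inactive if $x_i=0$, and active on channel $x_i$ otherwise. Let $\cX$ be the set of states and $a(x)$ the number of active nodes in $x$. An active node deactivates at rate $1$. An inactive node activates at rate $\nu$ on each channel for which the result is a state. This Markov process is reversible with weights proportional to $\nu^{a(x)}$. We write $\tau_{x,D}$ for the hitting time of $D$ from $x$.

A \emph{step} is one activation or deactivation. To \emph{move} a node to a channel is to deactivate it, if it is active, and to activate it on that channel in the next step. In a \emph{handover}, a node deactivates and an inactive node then takes its channel.

\subsection{Dominant states and starvation indices}
Let $\cA=\max_x a(x)$, and call $h(x)=\cA-a(x)$ the \emph{deficit} of $x$. The set $\cD$ of dominant states consists of the states of deficit zero. The \emph{height} of a path of steps is the largest deficit along it, and $\Delta(x,D)$ is the least height of a path from $x$ to $D$. Let $\cS(i)$ be the set of dominant states in which $i$ is active, and put
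\[
\Gamma(C)=\max_{s,s'\in\cD}\Delta(s,s'),\qquad
\Upsilon_i(C)=\max_{s\in\cD\setminus\cS(i)}\Delta(s,\cS(i)),\qquad
\Upsilon(C)=\max_i\Upsilon_i(C).
\]
The last maximum is over the nodes with $\cS(i)\ne\emptyset,\cD$, and is zero if there are none. A node with $\cS(i)=\emptyset$ is said to \emph{starve permanently}.

By \eqref{eq:Z}, $\Gamma(C)-1$ is the exponent of the slowest transition between dominant states. Likewise, the \emph{starvation index} $\Upsilon(C)$ exceeds by one the exponent of the longest wait for a dominant state that serves a given node. Clearly $\Upsilon(C)\le\Gamma(C)$. Deficits add over disjoint unions of networks, so adding isolated nodes decreases neither index.

\section{Transition times at finite activation rates}\label{sec:finite}
We begin with a form of \eqref{eq:Z} in which the network may vary with $\nu$ and the target need not consist of dominant states.

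\begin{theorem}[Non-asymptotic transition times]\label{thm:finite}
Let $s\in\cD$ and let $D\subseteq\cX\setminus\{s\}$ be nonempty. For every $\nu\ge1$,
\begin{equation}\label{eq:finite}
\frac{\nu^{\Delta(s,D)-1}}{N(C+1)^N}\le\E\tau_{s,D}\le(C+1)^{2N}\nu^{\Delta(s,D)-1}.
\end{equation}
In particular, $|\log_\nu\E\tau_{s,D}-\Delta(s,D)+1|\le2N\log_\nu(C+1)$ for $\nu>1$. Conversely, if $C+1$ divides $N$, some network has dominant states $s,s'$ with $\Delta(s,s')=1$ and $\E\tau_{s,s'}\ge((C+1)^{N/2}-1)/(2N)$ for every $\nu$.
\end{theorem}

\begin{proof}
Give each state $x$ the weight $\nu^{-h(x)}$. A step between deficits $j-1$ and $j$ then has conductance $\nu^{1-j}$. If $R$ is the effective resistance between $s$ and $D$, the classical formula for mean hitting times (see \cite{BH} or \cite[Section 2.1]{HNT}) reads
\[
\E\tau_{s,D}=R\sum_{x\in\cX}\nu^{-h(x)}\,\mathbb P_x(\text{the process reaches $s$ before $D$}).
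\]
The term $x=s$ equals $1$, so the sum lies between $1$ and $(C+1)^N$.

Write $\Delta=\Delta(s,D)\ge1$. An optimal self-avoiding path has fewer than $(C+1)^N$ steps, each of resistance at most $\nu^{\Delta-1}$. This gives the upper bound. The set $S=\{x:\Delta(s,x)<\Delta\}$ contains $s$ and is disjoint from $D$. Every step leaving $S$ is a deactivation from deficit $\Delta-1$ to deficit $\Delta$, and there are at most $N(C+1)^N$ such steps. Hence $1/R\le N(C+1)^N\nu^{1-\Delta}$, which gives the lower bound.

For the converse, take as common conflict graph a disjoint union of cliques of size $C+1$. In a dominant state each clique has one inactive node. Handovers produce all $(C+1)!$ arrangements of a clique, so $\Gamma(C)=1$. Since $n!\ge n^{n/2}$, the number $M$ of dominant states other than a given $s$ is at least $(C+1)^{N/2}-1$. Each visit to a new dominant state requires a new deactivation, and deactivations occur at rate at most $N$. Therefore $\sum_{s'\in\cD\setminus\{s\}}\mathbb P(\tau_{s,s'}\le t)\le Nt$. The average of $\E\tau_{s,s'}$ over $s'$ is thus at least $\int_0^{M/N}(1-Nt/M)\,dt=M/(2N)$.
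\end{proof}

\section{Worst-case timescales and network size}\label{sec:size}
With one channel, a complete bipartite graph has height $\lfloor N/2\rfloor$ \cite{BJM,ZBL} when its sides have that size. The next theorem shows how much of this barrier can survive when the spectrum is divided.

\begin{theorem}[Largest exponent]\label{thm:size}
\leavevmode
\begin{itemize}
\item[(i)] Every network satisfies $\Gamma(C)\le\lfloor N/2\rfloor+1$. For every $C\le N/2$, some network, whose conflict graphs may depend on the channel, has $\Gamma(C)\ge\lfloor N/2\rfloor$.
\item[(ii)] Every network with a common conflict graph satisfies
\[
\Gamma(C)\le\Big(\frac12+\frac1C\Big)^2\cA+1 .
\]
If $C\ge2$ and $N\ge7C+2$, some such network has $\Upsilon(C)\ge N/4-O(\sqrt{NC}+N/C^2)$, where the implied constant is absolute.
\end{itemize}
\end{theorem}

Together with \eqref{eq:finite}, part (ii) gives
\[
\E\tau_{s,D}\le(C+1)^{2N}\,\nu^{(1/2+1/C)^2N}
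\]
for every common conflict graph, every $\nu\ge1$ and all transitions between dominant states. The coefficient of $N$ in the exponent of $\nu$ is asymptotically best possible. Indeed, as $C\to\infty$ and $N/C\to\infty$, the largest values of $\Gamma(C)$ and $\Upsilon(C)$ are both $(1/4+o(1))N$. In this range the additional channels only halve the worst-case exponent.

\subsection{Upper bounds}
Fix $s,s'\in\cD$. They have equally many active nodes, so the number $z$ of nodes active only in $s$ equals the number active only in $s'$.

\begin{proof}[Proof of the upper bound in (i)]
Let $f$ count the nodes with $0<s_i<s'_i$, and let $g$ count those with $0<s'_i<s_i$. Reversing the numbering of the channels if necessary, we may assume $f\le g$. For $c=1,\dots,C$ in turn, deactivate the nodes on channel $c$ with $s'_i\ne c$, and then move to $c$, one at a time, the nodes with $s'_i=c$ that are not yet there. This is a feasible path from $s$ to $s'$.

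A node with $s_i=s'_i$ is never touched. A node with $0<s'_i<s_i$ is moved before its old channel is cleared, so it is inactive only during its own move. Hence at most $z+f+1$ of the nodes active in $s$ are inactive at any time. Finally, $z+f\le(2z+f+g)/2\le N/2$.
\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Put $B=(1/2+1/C)^2\cA$, and note that $B\ge\cA/C$. Call $R_b=\{i:s_i=b\}$ a \emph{row} and $R'_c=\{i:s'_i=c\}$ a \emph{column}, for $b,c\in[C]$. These $2C$ labeled sets are the \emph{lines}. Each line is independent, so it can be placed on any channel.

Pair the nodes active only in $s$ with those active only in $s'$. Let $w_{bc}$ be $|R_b\cap R'_c|$ plus the number of pairs with one node in $R_b$ and the other in $R'_c$. The entries of $w$ sum to $\cA$, and row $b$ of $w$ sums to $|R_b|$. Write $w(I,J)=\sum_{b\in I,\,c\in J}w_{bc}$.

A \emph{frame} is a pair $(I,J)$ of subsets of $[C]$ with $|I|+|J|=C+1$. Its weight is $w(I,J)$, and its lines are the $C-1$ lines $R_b$, $b\notin I$, and $R'_c$, $c\notin J$. These lines cover at least $\cA-w(I,J)$ nodes, because every node or pair counted outside $I\times J$ supplies a covered node. A state \emph{realizes} the frame if its lines can be assigned distinct channels so that every covered node is active on the channel of a line containing it, and no other node is active. One channel is then empty.

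\emph{Step 1: exchanging a line.} Suppose that two frames of weight at most $B$ differ by the exchange of one line, and that the current state realizes the first. Assign the empty channel to the entering line and move its nodes there one at a time. Next consider the nodes on the channel of the leaving line. Move those covered by the second frame to the channel of one of its lines containing them, and then deactivate the others. The resulting state realizes the second frame.

Each channel always carries a subset of a line, so the path is feasible. Before the final deactivations, at most one node covered by the first frame is inactive. During them, all nodes covered by the second frame are active. The path therefore has height at most $B+1$.

\emph{Step 2: a sequence of light frames.} For fixed $I$, any two frames $(I,J)$ and $(I,J')$ of weight at most $B$ are joined by exchanges through frames of weight at most $B$. To see this, fix a set $J^*$ of $|J|$ columns with the smallest values of $w(I,\{c\})$. Replacing an element of $J\setminus J^*$ by one of $J^*\setminus J$ does not increase the weight, so both frames can be taken to $(I,J^*)$.

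Let $I_1\subset\dots\subset I_C$, where $I_k$ indexes $k$ smallest rows. Then $w(I_k,[C])\le k\cA/C$. In particular, the frame $(I_1,[C])$ has weight at most $B$. Suppose that we have reached a frame $(I_k,J)$ of weight at most $B$, with $k<C$. Let $J_k$ consist of $C+1-k$ columns with the smallest values of $w(I_{k+1},\{c\})$. Then
\[
w(I_k,J_k)\le w(I_{k+1},J_k)\le\frac{(k+1)(C+1-k)}{C^2}\,\cA\le B .
\]
We can therefore pass to $(I_k,J_k)$. One further exchange leads to $(I_{k+1},J_k\setminus\{c\})$, for any $c\in J_k$, and this frame also has weight at most $B$. By induction we reach a frame $([C],\{c_0\})$ of weight at most $B$.

\emph{Step 3: the ends of the path.} Deactivating the smallest row turns $s$ into a state realizing $(I_1,[C])$. By Steps 1 and 2, a path of height at most $B+1$ leads to a state of deficit at most $B$ in which each column other than $R'_{c_0}$ has its own channel. Moving a column to the unassigned channel, node by node, raises the deficit by at most one. Such moves produce every assignment of channels, since the transpositions containing a fixed element generate the symmetric group. We put each $R'_c$, $c\ne c_0$, on channel $c$ and finally activate $R'_{c_0}$ on channel $c_0$.
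\end{proof}

\subsection{Extremal networks}
We use the following theorem of Marcus, Spielman and Srivastava, here and in Section~\ref{sec:degree}.

\begin{lemma}[{\cite[Theorem 1.1]{MSS}}]\label{lem:MSS}
For all $r\ge3$ and $n\ge2$ there is an $n\times n$ matrix $W$ that is a sum of $r$ permutation matrices and whose second largest singular value is at most $2\sqrt{r-1}$.
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:size}]
(i) Let $n=\lfloor N/2\rfloor$. Let $G_1$ be complete multipartite with two parts of size $n$ and, if $N$ is odd, one part of size $1$. Let $G_2,\dots,G_C$ be complete. Then $\cA=n+C-1$, and each large part occupies channel $1$ in some dominant state. A path between these two states must empty channel $1$, and at that moment the deficit is at least $n$.

(ii) Let $r=\lfloor(N-2)/C\rfloor\ge7$ and $\rho=r-2\sqrt{r-1}>2$. Take $W$ from Lemma~\ref{lem:MSS} with $n=C$. Decomposing the indicator vectors of $I$ and $J$ into their constant and orthogonal parts gives
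\begin{equation}\label{eq:mix}
W(I,J)\ge\rho\,|I||J|/C\qquad\text{whenever }|I|+|J|=C .
\end{equation}
If $I$ and $J$ are nonempty, the right-hand side exceeds $1$.

Place $W_{bc}$ nodes in cell $(b,c)$ of a $C\times C$ array. Add a node $u$ that belongs to row $1$ and to no column, and a node $v$ that belongs to column $1$ and to no row. Two nodes conflict unless they share a row or a column. This is a weighted variant of the product $K_C\times K_C$, a standard source of obstructions to recoloring \cite{Mo}. Every independent set lies in a single row or a single column. By \eqref{eq:mix}, if the active nodes of the cells are covered by $p$ rows and $C-p$ columns, with repetitions allowed, then at least $\rho\,p(C-p)/C$ nodes are inactive.

Consider a state with at most one inactive node, and choose for each channel a row or column containing its nodes. By the last observation, the choices are all rows or all columns. In the first case $v$ is inactive and the channels carry the $C$ complete rows. In the second case $u$ is inactive and the channels carry the $C$ complete columns. These \emph{row states} and \emph{column states} are therefore exactly the dominant states, and $v$ is active only in the latter.

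Call a channel \emph{horizontal} if its nodes other than $u$ and $v$ do not lie in a single column. By \eqref{eq:mix} with $|I|=1$, no row has all its cell nodes in one column. So all channels are horizontal in a row state, while none is horizontal in a column state. A step affects only one channel. Every path from a row state to a column state thus passes through a state with exactly $\lfloor C/2\rfloor$ horizontal channels. These channels are covered by rows and the others by columns, whence
\[
\Upsilon_v(C)\ge\frac{\rho}{C}\Big\lfloor\frac{C^2}{4}\Big\rfloor-1 .
\]
Add isolated nodes to reach $N$ nodes. The claim follows because $\rho C\ge N-C-1-2\sqrt{NC}$.
\end{proof}

\section{Worst-case timescales and node degree}\label{sec:degree}
The networks above are dense. We now fix the maximum degree and ask how many channels keep the exponent in \eqref{eq:Z} bounded as the network grows. We say that an index \emph{can be linear} if there is $\varepsilon=\varepsilon(d)>0$ such that, for every large $N$, it is at least $\varepsilon N$ in some $N$-node network of maximum degree at most $d$.

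\begin{theorem}[Channel thresholds]\label{thm:degree}
Let $d\ge3$, and consider networks of maximum degree at most $d$.
\begin{itemize}
\item[(i)] If $C\ge d$, then $\Gamma(C)\le3$. If $C<d$, then $\Gamma(C)$ can be linear. If $C+\sqrt C\le d+1$, it can be linear with a common conflict graph.
\item[(ii)] If $C>d/2$, then $\Upsilon(C)\le1$ and no node starves permanently. If $C\le d/2$, then $\Upsilon(C)$ can be linear, even with a common conflict graph.
\end{itemize}
\end{theorem}

With $d$ channels, every transition between dominant states thus takes time $O(\nu^2)$, with a constant depending on the network. With one channel fewer it may take time $\nu^{\Omega(N)}$.

The two thresholds also quantify the observation in \cite{Z} that mixing times overestimate starvation. By \cite[Theorem 6.1]{Z}, the exponent of the mixing time is at least $\Gamma(C)-1$. For $d/2<C<d$ it can therefore be linear in $N$, although the starvation exponent is zero.

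A node may transmit briefly before the network reaches a dominant state that serves it. The wait for a single transmission obeys a bound in which $N$ does not appear at all.

\begin{proposition}[Time to the next transmission]\label{prop:access}
Let node $i$ have degree at most $d$, and put $m=\lfloor d/C\rfloor$. For every $\nu>0$ and every initial state, the mean time until $i$ is active is at most
\[
\nu^{-1}+(d+m)(1+d\nu)^{m-1}.
\]
For $m\ge1$, the order $\nu^{m-1}$ as $\nu\to\infty$ is attained in some network of maximum degree at most $d$.
\end{proposition}

\subsection{Upper bounds}
The first proof combines the spanning-tree ordering from Lov\'asz's proof of Brooks' theorem \cite{Lo} with the device of sliding an uncolored vertex \cite{PS}.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:degree}]
(i) We may treat the connected components of the neighbor relation one at a time, so assume that there is only one. Since $C\ge d$, an inactive node with $j$ inactive neighbors has at least $j$ available channels. Activating nodes in order of decreasing distance from a fixed node shows that $\cA\ge N-1$. The deficit never exceeds the number of inactive nodes, so it suffices to join $s,s'\in\cD$ through states with at most three inactive nodes.

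Let $o$ be the inactive node of $s'$ if there is one, and any node otherwise. We maintain a connected set $U\ni o$ such that every node outside $U$ is active on its channel in $s'$, and at most one node is inactive. Initially $U=V$.

If $|U|\ge2$, choose a leaf $v\ne o$ of a spanning tree of $U$. Put $U'=U\setminus\{v\}$ and $c=s'_v$. Deactivate at most two nodes so that the inactive nodes are exactly $v$ and one node of $U'$, called the \emph{hole}. The hole can be shifted from $u$ to a neighbor $u'\in U'$ by deactivating $u'$ and then activating $u$. If $u$ is a neighbor of $v$, it has two inactive neighbors at that moment, and we activate it on a channel other than $c$.

Shift the hole along a walk that visits all of $U'$. Afterwards no neighbor of $v$ in $U'$ uses channel $c$. The nodes outside $U$ agree with $s'$, so they do not block $v$ on channel $c$ either. Activate $v$ on $c$ and replace $U$ by $U'$. At most three nodes were inactive at any time. When $U=\{o\}$, set $o$ to its value in $s'$.

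(ii) Let $i$ be inactive in $s\in\cD$. Every channel carries a node blocking $i$, since otherwise $s$ would not be dominant. As $i$ has fewer than $2C$ neighbors, some channel carries exactly one such node. A handover from that node to $i$ reaches $\cS(i)$ at height $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:access}]
Let $M(x)\le m$ be the minimum over $c$ of the number of $G_c$-neighbors of $i$ active on $c$. Define
\[
g_{m+1}=0,\qquad g_j=1+d\nu g_{j+1}\quad(1\le j\le m),\qquad g_0=\nu^{-1}+dg_1 .
\]
Let $\phi(x)=g_0+\dots+g_{M(x)}$ if $x_i=0$, and $\phi(x)=0$ otherwise.

Suppose that $x_i=0$ and $M(x)=j$, and fix a channel attaining the minimum. A step changes $M$ by at most one. An increase requires a neighbor to activate on the fixed channel, which happens at rate at most $d\nu$, and no increase is possible if $j=m$. If $j\ge1$, then $M$ decreases at rate at least $1$, so the drift of $\phi$ is at most $d\nu g_{j+1}-g_j=-1$. If $j=0$, then $i$ activates at rate at least $\nu$, so the drift is at most $d\nu g_1-\nu g_0=-1$. By Dynkin's formula the mean time is at most $g_0+\dots+g_m$. The bound follows from $g_j\le(1+d\nu)^{m-1}$ for $j\ge1$.

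For sharpness, take the complete $(C+1)$-partite graph with parts of size $m$, which has degree $Cm\le d$. Start from a dominant state in which the part of $i$ is inactive. Some channel must be emptied before any node of that part can activate, and the deficit is then at least $m$. Now apply \eqref{eq:finite} with $D=\{x:x_i\ne0\}$.
\end{proof}

\subsection{Networks with linear barriers}
As in slow-mixing arguments for independent sets \cite{DFJ}, our barriers come from expansion. Let $H$ be the cubic bipartite multigraph with $n$ vertices on each side given by Lemma~\ref{lem:MSS} with $r=3$. Write $e(Y)$ for the number of edges leaving $Y\subseteq V(H)$. The spectral gap gives
\[
e(Y)\ge(3-2\sqrt2)\,\frac{|Y|(2n-|Y|)}{2n}.
\]
Hence $H$ is connected, and $e(Y)\ge n/12$ when $|Y|=n$. This proves the following lemma.

\begin{lemma}\label{lem:cut}
Suppose that each state $x$ is assigned a set $Y(x)\subseteq V(H)$ and a number $\ell(x)\ge e(Y(x))/3$, and that each step changes $|Y(x)|$ by at most one. Then every path from a state with $Y=V(H)$ to a state with $Y=\emptyset$ contains a state with $\ell\ge n/36$.
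\end{lemma}

Since $H$ is a union of three perfect matchings, every edge lies on a cycle, possibly of length two. So $H$ has no bridge and, being cubic, no cut vertex.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:degree}]
Each network below exists for all large $n$ and has $O_d(n)$ nodes, so the claims for all large $N$ follow by adding isolated nodes. Except in the first construction, $\ell(x)$ is the number of inactive nodes.

\emph{One channel.} Use $H$ as the conflict graph. Let $Y(x)$ consist of the active left vertices and the inactive right vertices. The edges leaving $Y(x)$ are those with no active endpoint, so $e(Y(x))=3(n-a(x))$. The dominant states are therefore the two sides of $H$. Lemma~\ref{lem:cut} with $\ell=h$ gives $\Gamma(1)=\Upsilon(1)\ge n/36$. This proves all the lower bounds for $C=1$, and from now on $C\ge2$.

\emph{Channel-dependent conflicts, $C<d$.} Start with the vertices of $H$ as nodes, conflicting on all channels along its edges. For each vertex $v$ and each $c\in\{3,\dots,C\}$, add a group of $C+1$ nodes. They conflict pairwise on all channels, except that two of them, $p$ and $p'$, do not conflict on channel $c$. Let $p$ also conflict with $v$ on all channels. All degrees are at most $C+1\le d$.

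A group can be entirely active, and then $p$ and $p'$ must both use channel $c$. Call $v$ together with its groups a \emph{unit}. If a unit is entirely active, then $v$ uses channel $1$ or $2$. There is a state $s$ with all nodes active, the left vertices on channel $1$ and the right vertices on channel $2$. There is a similar state $s'$ with these two channels interchanged on $V(H)$.

Let $Y(x)$ be the set of vertices $v$ whose unit is entirely active and for which $x_v=s_v$. If $v\in Y(x)$ and the unit of an adjacent vertex $v'$ is entirely active, then $v'\in Y(x)$. Every edge leaving $Y(x)$ thus ends at a unit with an inactive node, and $e(Y(x))\le3\ell(x)$. Lemma~\ref{lem:cut} gives $\Delta(s,s')\ge n/36$.

\emph{Blocks.} The two remaining constructions have a common conflict graph and use the following \emph{block}. For each vertex $v$ of $H$, take a clique $Q_v$ of size $C-1$. For each edge $vv'$, take a \emph{link} node adjacent to all of $Q_v\cup Q_{v'}$. Clique nodes have degree $C+1$, and links have degree $2C-2$. Call $Q_v$ \emph{full} if all its nodes are active; its \emph{label} is then the one channel that it does not use. A link between two full cliques can be active if and only if their labels agree.

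Let $Y_j(x)$ be the set of vertices whose clique is full with label $j$. Each edge leaving $Y_j(x)$ has an inactive link or ends at a clique that is not full. One inactive node accounts for at most three such edges, so Lemma~\ref{lem:cut} applies to $Y_j$.

\emph{Common conflict graph, $C+\sqrt C\le d+1$.} Put $k=d-C$, so that $k\ge1$ and $(k+1)^2\ge C$. We lower the degrees of the links by the splitting operation of Emden-Weinert, Hougardy and Kreuter \cite{EHK}; see also \cite{MR}.

Replace a node $y$ of degree $\delta>d$ by pairwise nonadjacent copies $y_0,\dots,y_{k+1}$, all joined to a new clique of size $C-1$. Share out the old edges of $y$ so that each of $y_1,\dots,y_{k+1}$ receives at most $k+1$ of them and $y_0$ receives at most $\delta-C$. Then $y_0$ has degree at most $\delta-1$, and every other new node has degree at most $d$. The new nodes can all be active only if the copies share a channel. Consequently, an assignment of channels to the other nodes extends to $y$ if and only if it extends to all the new nodes.

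Repeat the operation on $y_0$ as long as its degree exceeds $d$. After at most $2C$ operations per link, the block has maximum degree at most $d$. Each link has become a set of $O_d(1)$ nodes which, between two full cliques, can be entirely active if and only if their labels agree. There are thus states $s$ and $s'$ with all nodes active and with all labels equal to $1$ and to $2$, respectively. The inequality $e(Y_1(x))\le3\ell(x)$ holds as before, so $\Delta(s,s')\ge n/36$.

\emph{Starvation, $C\le d/2$.} Take $C$ disjoint blocks, without splitting. For each pair of blocks, join a link of one to a link of the other. Add a node $i$ adjacent to two links in every block. Use each link for at most one of these new edges. Node $i$ has degree $2C\le d$, and all other degrees are at most $2C-1$.

Consider a state with at most one inactive node. Since $H$ stays connected after the removal of any one vertex or edge, all full cliques of a block have the same label. Every link is adjacent to a full clique, so all active links of the block use that channel. We call it the label of the block.

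If $i$ is active, its channel is not the label of any block, because $i$ has an active neighbor in each. Two of the $C$ blocks then share a label, and one of the two links joining them is inactive. In particular, no state has all nodes active.

There is a state $s$ in which block $j$ has label $j$ for every $j$ and only $i$ is inactive. This state is dominant. Moreover $\cS(i)\ne\emptyset$: give the blocks the labels $2,2,3,\dots,C$, deactivate one of the links joining the first two blocks, and put $i$ on channel $1$.

In every state of $\cS(i)$ two blocks share a label, so some block $j$ has a label other than $j$. Apply Lemma~\ref{lem:cut} to the set $Y_j$ of that block. Every path from $s$ to $\cS(i)$ contains a state with at least $n/36$ inactive nodes, and hence $\Upsilon_i(C)\ge n/36-1$.
\end{proof}

\section{The starvation index as a function of the number of channels}\label{sec:profile}
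We now fix a common conflict graph $G$ and vary $C$. For $C\ge\chi(G)$ all nodes are active in every dominant state, so the relevant indices are $\Upsilon(1),\dots,\Upsilon(\chi(G)-1)$. The question left open in \cite[Section 5]{Z} is whether this sequence is always non-increasing. One might expect an increase to be possible only when a new channel admits nodes that used to starve permanently. The next theorem shows that the sequence is unconstrained even without such nodes.

\begin{theorem}[Arbitrary starvation profiles]\label{thm:profile}
For all positive integers $n_1,\dots,n_L$ there is a connected graph $G$ with $\chi(G)=L+1$ such that, for every $C\le L$, no node starves permanently and $\Upsilon(C)=n_C$.
\end{theorem}

By \eqref{eq:Z}, adding one channel can thus raise the longest starvation time from order $1$ to any prescribed integer power of $\nu$. A small example comes from the proof: the octahedron with a pendant node attached to each vertex has $12$ nodes, $\Upsilon(1)=1$ and $\Upsilon(2)=2$.

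\subsection{Construction of the network}
For $k\in[L]$, define $F_k$ as follows. Its \emph{core} is the complete $(k+1)$-partite graph with parts of size $n_k$. Each core node $v$ is extended to a clique $Q_v$ of size $k$ by $k-1$ new \emph{private} nodes, which have no other neighbors. Mark one node $p_k$ of $F_k$, chosen to be private if $k\ge2$.

\begin{lemma}\label{lem:gadget}
Consider $F_k$ with $C$ channels. Put $\eta=n_k$ if $C=k$, and $\eta=1$ otherwise. From any dominant state, paths of height at most $\eta$ lead to
\begin{itemize}
\item[(a)] a dominant state in which any prescribed node is active;
\item[(b)] a dominant state in which $p_k$ does not use a prescribed channel, provided that $k\ge2$ or $C=1$.
\end{itemize}
If $C=k$, then $\Upsilon_v(k)=n_k$ for every core node $v$.
\end{lemma}

\begin{proof}
Suppose first that $C<k$. The dominant states are those with $C$ active nodes in each $Q_v$, since private nodes alone achieve this number. If a core node is active, its clique has an inactive private node, to which it can hand over its channel. We can therefore make the whole core inactive at height $1$. After that, any single handover within a clique is feasible. Every clique has an inactive node, so one handover achieves (a) or (b).

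If $C>k$, all nodes are active in every dominant state, because $F_k$ is $(k+1)$-colorable. A private node has at most $C-2$ neighbors, so it can move to another channel. This gives (a) and (b).

Finally, let $C=k$. Each channel serves at most one part of the core, and every assignment of channels on the core extends to all private nodes. In a dominant state, therefore, all private nodes are active, $k$ parts are entirely active on one channel each, and the remaining part $P$ is idle. Any part can be the idle one. Before a node of $P$ can activate, some channel must be cleared of core nodes, and the deficit is then at least $n_k$.

Conversely, let $P'$ be any other part and let $c$ be its channel. For each $v\in P$, the clique $Q_v$ misses one channel. If a private node of $Q_v$ uses $c$, move it to the missing channel; this has height $1$. Then deactivate $P'$ and activate $P$ on $c$. The whole path has height $n_k$, which proves (a) and the last assertion.

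For (b), use this path to make idle the part containing the core node of the clique of $p_k$. If $k=1$, then $p_k$ is now inactive. If $k\ge2$, then $p_k$ can move to the channel missing from its clique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Take the disjoint union of $F_1,\dots,F_L$ and a clique $Q$ of size $L+1$. Join one node $q\in Q$ to $p_1,\dots,p_L$. The resulting graph $G$ is connected. The new edges are bridges, so $\chi(G)=L+1$.

Fix $C\le L$. All pieces can attain their maximum numbers of active nodes simultaneously, with $q$ inactive. The deficit of a state of $G$ is therefore the sum of the deficits of its restrictions to the pieces. By Lemma~\ref{lem:gadget}, each core node of $F_C$ has starvation index at least $n_C$ in $G$.

For the upper bound, start from any dominant state. The clique $Q$ has an inactive node, so at most one handover makes $q$ inactive. The pieces can then be changed independently, one at a time. By Lemma~\ref{lem:gadget}(a), any node of any $F_k$ can be made active in a dominant state at height at most $n_C$. For a node of $Q\setminus\{q\}$, one handover suffices.

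It remains to activate $q$. Choose a channel $c$, different from that of $p_1$ if $C\ge2$. By Lemma~\ref{lem:gadget}(b), we can take each $p_k$ that uses $c$ off that channel at height at most $n_C$. The node of $Q$ that uses $c$ then hands it over to $q$. Hence every node is active in some dominant state, and $\Upsilon(C)=n_C$.
\end{proof}

\section{Model generalizations}\label{sec:gen}
Equal rates are not essential. Suppose that node $i$ activates on channel $c$ at rate $\alpha_{i,c}\nu$ and deactivates at rate $\mu_{i,c}$, where all $\alpha_{i,c}$ and $\mu_{i,c}$ lie in $[1/\kappa,\kappa]$ for a fixed $\kappa\ge1$. In the proof of Theorem~\ref{thm:finite}, the weights change by a factor of at most $\kappa^{2N}$ and the conductances by a factor of at most $\kappa^{2N+1}$. Thus \eqref{eq:finite} holds up to a further factor $\kappa^{4N+1}$ on each side. The heights are unchanged, so Theorems~\ref{thm:size}, \ref{thm:degree} and~\ref{thm:profile} describe the transition exponents of this model too.

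\section{Conclusions}\label{sec:concl}
We have given a non-asymptotic form of Zocca's theorem on transition times and determined its worst-case exponent in terms of network size and degree. In dense networks, even many channels leave an exponent linear in $N$. For maximum degree $d\ge3$, more than $d/2$ channels are necessary and sufficient to bound the starvation exponent over all networks. On an individual network, an additional channel can make starvation arbitrarily worse.

Two questions remain open, both for a common conflict graph. We have not determined the exact coefficient of $N$ in Theorem~\ref{thm:size}(ii) for each fixed $C$. Nor have we decided whether $\Gamma(C)$ is bounded when $C<d<C+\sqrt C-1$. This range is empty for $d\le5$. For large $d$ it is essentially the range in which Molloy and Reed \cite{MR} showed that $C$-colorability is a local property.

\begin{thebibliography}{99}
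\small
\bibitem{BL} J. Beltr\'an and C. Landim. Metastability of reversible finite state Markov processes. \emph{Stochastic Process. Appl.} 121, 2011.
\bibitem{BJM} M. de Berg, B. M. P. Jansen and D. Mukherjee. Independent set reconfiguration thresholds of hereditary graph classes. arXiv:1610.03766.
\bibitem{BH} A. Bovier and F. den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.
\bibitem{CCCHK} S. Cambie, W. Cames van Batenburg, D. W. Cranston, J. van den Heuvel and R. J. Kang. Reconfiguration of list colourings. arXiv:2505.08020.
\bibitem{DFFV} M. Dyer, A. Flaxman, A. Frieze and E. Vigoda. Randomly coloring sparse random graphs with fewer colors than the maximum degree. \emph{Random Structures Algorithms} 29, 2006.
\bibitem{DFJ} M. Dyer, A. Frieze and M. Jerrum. On counting independent sets in sparse graphs. \emph{SIAM J. Comput.} 31, 2002.
\bibitem{EHK} T. Emden-Weinert, S. Hougardy and B. Kreuter. Uniquely colourable graphs and the hardness of colouring graphs of large girth. \emph{Combin. Probab. Comput.} 7, 1998.
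\bibitem{FJP} C. Feghali, M. Johnson and D. Paulusma. A reconfigurations analogue of Brooks' theorem and its consequences. \emph{J. Graph Theory} 83, 2016.
\bibitem{HOST} H. P. Hoang, N. Ohsaka, R. Saito and Y. Tamura. On (in)approximability of MaxMin independent set reconfiguration. arXiv:2604.26714.
\bibitem{HNT} F. den Hollander, F. R. Nardi and S. Taati. Metastability of hard-core dynamics on bipartite graphs. \emph{Electron. J. Probab.} 23, 2018.
\bibitem{KL} C. Kai and S. C. Liew. Temporal starvation in CSMA wireless networks. arXiv:1009.3415.
\bibitem{LCCL} K.-K. Lam, C.-K. Chau, M. Chen and S. C. Liew. Mixing time and temporal starvation of general CSMA networks with multiple frequency agility. In \emph{Proc. IEEE ISIT}, 2012.
\bibitem{LZCC} S. C. Liew, J. Zhang, C.-K. Chau and M. Chen. Analysis of frequency-agile CSMA wireless networks. arXiv:1007.5255.
\bibitem{Lo} L. Lov\'asz. Three short proofs in graph theory. \emph{J. Combin. Theory Ser. B} 19, 1975.
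\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families IV: bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.} 47, 2018. arXiv:1505.08010.
\bibitem{Mo} B. Mohar. Kempe equivalence of colorings. In \emph{Graph Theory in Paris}. Birkh\"auser, 2007.
\bibitem{MR} M. Molloy and B. Reed. Colouring graphs when the number of colours is almost the maximum degree. \emph{J. Combin. Theory Ser. B} 109, 2014.
\bibitem{NZB} F. R. Nardi, A. Zocca and S. C. Borst. Hitting time asymptotics for hard-core interactions on grids. \emph{J. Stat. Phys.} 162, 2016.
\bibitem{PS} A. Panconesi and A. Srinivasan. The local nature of $\Delta$-coloring and its algorithmic applications. \emph{Combinatorica} 15, 1995.
\bibitem{Z} A. Zocca. Temporal starvation in multi-channel CSMA networks: an analytical framework. arXiv:1808.03602.
\bibitem{Ztri} A. Zocca. Tunneling of the hard-core model on finite triangular lattices. arXiv:1701.07004.
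\bibitem{ZBL} A. Zocca, S. C. Borst and J. S. H. van Leeuwaarden. Slow transitions, slow mixing and starvation in dense random-access networks. arXiv:1403.3325.
\end{thebibliography}
\end{document}
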